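# On the Average Complexity of the KKT Conditions of Linear-Quadratic Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized Nash equilibrium problems with quadratic costs and linear constraints, without any monotonicity or $P_0$-assumption. The costs and the constraint hyperplanes are fixed, and only the directions of the inequalities are random. For our main result, the directions are drawn uniformly among those for which the strategy sets are bounded and the coercivity condition and constraint qualification of Dreves, Facchinei, Kanzow, and Sagratella hold. If the number of players is fixed, and each player has at least twice as many constraints as variables, in general position, then an interior-point method finds an exact equilibrium in an expected polynomial number of Newton steps. This class is PPAD-hard in the worst case, and it is hard on average if the number of players is unrestricted. A second result treats nondegenerate games with a nonsingular pseudo-gradient matrix and $m$ arbitrarily coupled constraints, each reversed with probability $1/2$. If such a game is unsolvable with probability $\delta$, then a pivoting method solves it within $m^2/\varepsilon$ pivots with probability at least $1-2(m+1)\delta-\varepsilon$.

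**Key words.** generalized Nash equilibrium problem, KKT conditions, interior-point method, average complexity, $P_0$-matrix

**AMS subject classifications.** 90C33, 90C51, 90C60, 91A10

## 1. Introduction

We consider a generalized Nash equilibrium problem (GNEP) with $N$ players, in which player $\nu$ chooses $x^\nu\in\mathbb R^{n_\nu}$ so as to solve

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad g_i(x):=s_i(a_i^Tx-b_i)\le0,\quad i\in I_\nu. \tag{1.1}$$

Here $x=(x^1,\dots,x^N)\in\mathbb R^n$, and $x^{-\nu}$ collects the variables of the rivals. The sets $I_\nu$ partition $\{1,\dots,m\}$, we put $m_\nu:=|I_\nu|$, and $A$ is the matrix with rows $a_i^T$. The vector $s\in\{\pm1\}^m$ is called the *orientation* of the game. An equilibrium is a point $x$ whose blocks solve all $N$ problems simultaneously. Throughout we assume the following.

**A1.** Each $\theta_\nu$ is quadratic, and convex in $x^\nu$. We write $(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N=Qx+q$.

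**A2.** The data $Q,q,A,b$ are rational, with total encoding length $L$.

Dreves, Facchinei, Kanzow, and Sagratella [15, Theorems 4.3 and 4.10] proved global convergence of an interior-point method for general GNEPs under three hypotheses:

(a) the Jacobian of the KKT system is nonsingular at all interior points;

(b) $\|\max\{0,g(x)\}\|\to\infty$ as $\|x\|\to\infty$;

(c) for each $x$ and $\nu$ there is a $d^\nu$ with $\nabla_{x^\nu}g_i(x)^Td^\nu<0$ for all $i\in I_\nu$ with $g_i(x)\ge0$.

The critical hypothesis is (a), which they derive from a $P_0$-matrix condition. Their method nevertheless solved 56 of 57 test runs, on problems that were not selected to satisfy this condition. It is natural to ask whether the KKT approach needs such a condition on typical games at all.

Later guarantees also rely on structure. They assume matrix conditions as in (a) [16], forms of monotonicity [14], [19], or a Minty solution [4]. Iteration bounds for nonmonotone linear complementarity problems depend on the handicap of the matrix [20], [21]. In the worst case some restriction is to be expected, since bimatrix games [9] and monotone games with nonshared constraints [6] are PPAD-hard. Average-case results for finite games [5], [11] take the payoffs to be random.

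The aim of this paper is to remove (a), for *arbitrary* costs, in the model that was used to explain the efficiency of the simplex method [1], [2], [18], [27]: the data are fixed and the orientation is random. We call $s$ *admissible* if (b) and (c) hold and all strategy sets are bounded. This forces the strategy sets to be polytopes translated by the rivals' decisions (Proposition 2.1), which includes standard Nash games.

Our main result is Theorem 4.2. Suppose that admissible orientations exist, that each player's constraints are in general position, and that $m_\nu\ge2n_\nu$. Let $s$ be uniformly distributed among the admissible orientations. Then, for all costs satisfying A1, an interior-point method finds an exact equilibrium with an expected number of

$$O(\rho\,m^3L^2)$$

Newton steps, where $\rho\le\prod_\nu(2n_\nu+1)$. If $m_\nu\ge3n_\nu$ for all $\nu$, then

$$\rho\le\min\{3^N,e^{6\gamma}\},\qquad\gamma:=\sum_\nu n_\nu/m_\nu.$$

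Steps are counted in exact real arithmetic, and the start and the final rounding are polynomially solvable convex problems. To our knowledge, this is the first polynomial average bound for an interior-point method on games with an arbitrary pseudo-gradient matrix $Q$.

The closest earlier work is that of Dedieu, Malajovich, and Shub [13]. They bound the total curvature of the central path of a *linear program*, averaged over the same orientations, by integral geometry and a root count. We follow their idea of summing over all orientations. For games, however, the path may have turning points, and curvature does not bound the number of iterations. We therefore use random weights, in the spirit of probability-one homotopies [10], and bound the number of steps by a condition length, as in [25], [26]. The main new step bounds the mean condition length by logarithmic areas of surfaces, without perturbing the game. Such areas are controlled by root counts, as is familiar for amoebas [23].

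Our second result, Theorem 3.2, allows arbitrary linear coupling. For nondegenerate games with nonsingular $Q$, the $P$-matrix condition turns out to say that *every* orientation is solvable. We show that solvability of all but a fraction $o(1/m)$ of the orientations suffices to solve most of them in polynomial time. Todd [27] obtained a quadratic average bound for Lemke's method in this model, but for a general matrix that method may end on a ray without an answer.

Section 2 describes the KKT system and the admissible orientations. Sections 3 and 4 treat the pivoting and the interior-point method, and can be read independently. Section 5 contains the hardness results.

Regarding notation, $u\circ v$ and $u/v$ are componentwise operations, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean or the induced norm. A superscript $+$ on a linear map denotes its Moore–Penrose inverse. A square matrix is a $P$-matrix ($P_0$-matrix) if all its principal minors are positive (nonnegative).

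## 2. The KKT conditions

Let $A_\nu\in\mathbb R^{m_\nu\times n_\nu}$ consist of the coefficients of $x^\nu$ in the constraints of player $\nu$, and put $E:=\operatorname{diag}(A_1^T,\dots,A_N^T)$. We write the multiplier and the slack of constraint $i$ as $s_i\lambda_i$ and $s_iw_i$. By A1 and the linearity of the constraints, $x$ is an equilibrium if and only if there are $\lambda,w$ with

$$Qx+q+E\lambda=0,\qquad Ax+w=b, \tag{2.1}$$

$$\lambda\circ w=0,\qquad s\circ\lambda\ge0,\qquad s\circ w\ge0. \tag{2.2}$$

The equations do not depend on $s$. We denote by $\mathcal L$ the affine space of all $(\lambda,w)$ that satisfy (2.1) for some $x$, and by $\mathcal S$ the set of admissible orientations.

**Proposition 2.1.** *Suppose that $\mathcal S\ne\emptyset$. Then $E$ has full row rank, and $A=E^TT$ for a nonsingular matrix $T$. Moreover, $s\in\mathcal S$ if and only if*

$$Y(s):=\{y\in\mathbb R^n: s\circ(E^Ty-b)\le0\}$$

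*is bounded and has a strictly feasible point.*

*Proof.* Condition (c) is equivalent to each player having a strictly feasible strategy for every $x^{-\nu}$. Indeed, the direction toward such a strategy serves as $d^\nu$. If there is no such strategy, the polyhedral function $\max_{i\in I_\nu}g_i(\cdot,x^{-\nu})$ attains a nonnegative minimum, and (c) fails at the minimizer.

Fix $s\in\mathcal S$, and write the constraints of player $\nu$ as $\tilde Ax^\nu+\tilde A'x^{-\nu}\le\tilde b$. His strategy set is nonempty and bounded, so $\tilde Av\le0$ implies $v=0$. In particular, $A_\nu$ has full column rank.

Let $u$ be any vector of rival variables. The strategy set is nonempty for $x^{-\nu}=ku$, $k\in\mathbb N$. Dividing by $k$, and using that polyhedral cones are closed, we find a $v$ with $\tilde Av+\tilde A'u\le0$. Likewise there is a $v'$ with $\tilde Av'-\tilde A'u\le0$. Adding gives $v'=-v$, whence $\tilde Av+\tilde A'u=0$. Thus the range of $\tilde A'$ lies in that of $\tilde A$, and $A=E^TT$ for a matrix $T$ with identity diagonal blocks. By (b), $T$ is nonsingular.

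For any orientation, the strategy sets are now translates of the $N$ factors of $Y(s)$. Hence (c) and their boundedness together amount to the stated property of $Y(s)$. This property also gives (b), because the positively homogeneous function $\|\max\{0,s\circ E^TTx\}\|$ then vanishes only at $x=0$. □

We say that the constraints are in *general position* if, for each $\nu$, any $n_\nu$ rows of $A_\nu$ are linearly independent and no $n_\nu+1$ of the hyperplanes $(A_\nu y^\nu)_i=b_i$ meet. For $\mathcal S\neq\emptyset$ we define

$$\beta:=\prod_{\nu=1}^N\sum_{k=0}^{n_\nu}\binom{m_\nu}{k},\qquad\rho:=\frac{\beta}{|\mathcal S|}.$$

**Lemma 2.2.** *Let $\mathcal S\ne\emptyset$, and let the constraints be in general position. If $m_\nu\ge2n_\nu$ for all $\nu$, then $\rho\le\prod_\nu(2n_\nu+1)$. If $m_\nu\ge3n_\nu$ for all $\nu$, then $\rho\le\min\{3^N,e^{6\gamma}\}$.*

*Proof.* The hyperplanes of player $\nu$ cut out exactly $\binom{m_\nu-1}{n_\nu}$ bounded cells [8]. By Proposition 2.1, $|\mathcal S|$ is the product of these numbers. Dropping the index $\nu$, we have

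$$\sum_{k=0}^n\binom mk=\binom{m-1}n+2\sum_{k=0}^{n-1}\binom{m-1}k,$$

and $\binom{m-1}{k-1}/\binom{m-1}k\le n/(m-n)$ for $1\le k\le n$. Each factor of $\rho$ is therefore at most $1+2\sum_{i=1}^n(n/(m-n))^i$. This is at most $2n+1$ for $m\ge2n$, and at most $1+2n/(m-2n)\le1+6n/m$ for $m\ge3n$. □

## 3. Pivoting approach

In this section the coupling is arbitrary, and admissibility plays no role. We assume that $Q$ is nonsingular, so that

$$\mathcal L=\{(\lambda,w):w=M\lambda+c\},\qquad M:=AQ^{-1}E,\qquad c:=b+AQ^{-1}q.$$

This is the matrix that is required to be $P_0$ in [15, Theorem 4.6]. We also assume *nondegeneracy*: no point of $\mathcal L$ has more than $m$ zero coordinates. This holds for all $b$ outside finitely many hyperplanes.

On any line in $\mathcal L$, some coordinate is nonconstant and hence has a zero. Nondegeneracy therefore has two consequences. Setting $m$ coordinates to zero leaves at most one point of $\mathcal L$, and setting $m-1$ coordinates to zero leaves a line or the empty set.

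For an orientation $s$ and an index $j$, let $\Gamma_j(s)$ be the set of points of $\mathcal L$ that satisfy (2.2) in all components except possibly the $j$th. This set does not depend on $s_j$. It is a finite union of segments, rays, and lines, which we call *edges*.

The edges end at the points where $\lambda_i=w_i=0$ for some $i\ne j$. Such an index $i$ is unique, and exactly two edges meet there, one releasing $\lambda_i$ and one releasing $w_i$. Thus each component of $\Gamma_j(s)$ is a closed polygon or a path with two unbounded ends. It can be traced with one complementary pivot per edge [12].

**Algorithm 3.1** (Reversing One Constraint at a Time).

(S.0) Choose $B\subseteq\{1,\dots,m\}$ uniformly at random. Compute the point of $\mathcal L$ with $w_i=0$ for $i\in B$ and $\lambda_i=0$ for $i\notin B$. If there is none: STOP. Otherwise set $s^0:=\operatorname{sign}(\lambda+w)$ and $j:=1$.

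(S.1) Set $s^j:=(s_1,\dots,s_j,s^0_{j+1},\dots,s^0_m)$. If $s^j=s^{j-1}$, go to (S.3).

(S.2) Trace, in both directions, the component of $\Gamma_j(s^j)$ through the current point. Move to a point of it that satisfies (2.2) for $s^j$. If there is none: STOP.

(S.3) If $j=m$, return the current point. Otherwise set $j\leftarrow j+1$ and go to (S.1).

**Theorem 3.2.** *Let $Q$ be nonsingular and the game nondegenerate. Let $\delta$ be the fraction of the $2^m$ orientations for which no equilibrium exists, and let $s$ be uniformly distributed on $\{\pm1\}^m$. For every $\varepsilon>0$, with probability at least $1-2(m+1)\delta-\varepsilon$, Algorithm 3.1 solves (2.1), (2.2) after tracing at most $m^2/\varepsilon$ edges.*

*Proof.* A KKT point determines its orientation and its set $B$, and each $B$ yields at most one point. All orientations together thus have at most $2^m$ KKT points. Call an orientation *simple* if it has exactly one. Since $\delta2^m$ orientations have none, at most $\delta2^m$ have several. Hence at most $2\delta2^m$ are not simple.

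Fix $j$, and group the orientations into $2^{m-1}$ pairs that differ only in component $j$. The two members of a pair share the set $\Gamma_j$. All these sets are made from at most $2^{m-1}$ lines. Each line is cut into at most $m$ edges by the zeros of the $m-1$ remaining coordinates with index different from $j$. Each edge belongs to one pair, and each line has two ends. On average over the pairs, $\Gamma_j$ therefore has at most $m$ edges and at most one unbounded component.

The KKT points for $s$ are the zeros of $\min\{s_j\lambda_j,s_jw_j\}$ on $\Gamma_j(s)$. By nondegeneracy, each zero is interior to an edge, and the function changes sign there. A closed polygon thus contains an even number of them. Consequently, the KKT point of a simple orientation lies on an unbounded component.

Let $k_1$ and $k_2$ be the numbers of pairs with exactly one and exactly two nonsimple members, so that $k_1+2k_2\le2\delta2^m$. At most $k_2$ pairs have no unbounded component. Since the average number of such components is at most one, at most $k_2$ pairs have more than one.

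Call a pair *good* if both members are simple and there is exactly one unbounded component. At most $k_1+2k_2$ pairs are not good, which is a fraction of at most $4\delta$. For a good pair, both KKT points lie on the same component, so (S.2) succeeds.

Finally, each simple orientation occurs as $s^0$ with probability exactly $2^{-m}$. We thus obtain a lower bound on the probability of success by taking $s^0$ uniform and independent of $s$, and counting a nonsimple $s^0$ as a failure. This last event has probability at most $2\delta$. The pair at stage $j$ is then uniformly distributed, and it is used independently with probability $1/2$. Hence some pair that is not good is used with probability at most $2m\delta$. The sets $\Gamma_j$ that are used have at most $m^2/2$ edges in expectation, and Markov's inequality completes the proof. □

The following observation, which is close to classical characterizations of $P$-matrices [12], relates $\delta$ to the condition in [15].

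**Proposition 3.3.** *Under the assumptions of Theorem 3.2, $\delta=0$ if and only if $M$ is a $P$-matrix.*

*Proof.* If $M$ is a $P$-matrix, so is $\operatorname{diag}(s)M\operatorname{diag}(s)$, and the complementarity problem for $s$ is solvable [12].

Conversely, let $\delta=0$. Then every $B$ yields exactly one point, so all principal minors are nonzero. Let $D$ be a positive diagonal matrix. At a KKT point for $s$, the vector $(D+M)\lambda+c$ has the strict sign pattern $s$. No hyperplane meets all open orthants, so $D+M$ is nonsingular. By continuity, $\det(D+M)>0$ for all such $D$. Letting the entries of $D$ tend to $0$ or $\infty$ shows that all principal minors are nonnegative. □

*Example* 3.4. Let $m\ge4$ scalar players minimize $x_\nu^2/2$ subject to $s_\nu(x_\nu-\kappa\sum_{\nu'\ne\nu}x_{\nu'}-b_\nu)\le0$, with $\kappa=3/(2m)$ and generic $b$. Then $M=(1+\kappa)I-\kappa\mathbf 1\mathbf 1^T$ has a negative determinant, so it is not $P_0$.

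With $u:=\kappa\sum_\nu x_\nu$, the KKT conditions say that $x_\nu$ is the minimum (for $s_\nu=1$) or the maximum (for $s_\nu=-1$) of $0$ and $(u+b_\nu)/(1+\kappa)$. If each sign occurs at most $2m/3$ times, the resulting fixed-point equation for $u$ has asymptotic slopes below one and is solvable. Hoeffding's inequality gives $\delta\le2e^{-m/18}$.

## 4. Interior-point method

We now assume only that $\mathcal S\ne\emptyset$; the matrix $Q$ may be singular. By Proposition 2.1, $\mathcal L$ has dimension $m\ge2$, and $x$ is determined by $w$. In the variables $y=Tx$, system (2.1) reads

$$\hat Qy+q+E\lambda=0,\qquad w=b-E^Ty,\qquad\hat Q:=QT^{-1}. \tag{4.1}$$

We treat the barrier parameter $\mu$ as a variable, and put

$$Z(s):=\{z=(\lambda,w,\mu)\in\mathcal L\times\mathbb R:\ s\circ\lambda>0,\ s\circ w>0,\ \mu>0\}.$$

Let $V$ be the $(m+1)$-dimensional direction space of $\mathcal L\times\mathbb R$. At a point $z$ we give it the norm $\|d\|_z:=\|d/z\|$. Arc length $d\ell$ and volume refer to this Riemannian metric. For $d\in V$ we abbreviate $\xi:=d_\lambda/\lambda$ and $\eta:=d_w/w$.

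For weights $\omega\in[1,2]^m$, define

$$G(z):=\lambda\circ w/\omega-\mu\mathbf 1,\qquad r(z):=G(z)/\mu,\qquad J(z):=G'(z)/\mu,$$

where $J(z)$ is regarded as a map from $(V,\|\cdot\|_z)$ to $\mathbb R^m$. The *central curve* is $\Gamma(s,\omega):=\{z\in Z(s):G(z)=0\}$.

We call $z$ *regular* if $J(z)$ is onto. This is weaker than nonsingularity of the KKT Jacobian, and it allows the curve to turn with respect to $\mu$. At a regular point, with $\sigma_1,\dots,\sigma_m$ the singular values of $J(z)$, we put

$$\kappa(z):=\Big(\sum_i\sigma_i^{-2}\Big)^{1/2},\qquad h(z):=\min\{1,1/\kappa(z)\}.$$

Let $t(z)$ be the unit vector in $\ker J(z)$ for which the map $d\mapsto(J(z)d,\langle t(z),d\rangle_z)$ has positive determinant with respect to a fixed basis of $V$. This is the usual orientation in continuation methods [3], and $t$ is smooth on the set of regular points.

**Algorithm 4.1** (Randomly Weighted Path Following).

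(S.0) Draw $\ln\omega$ uniformly from $[0,\ln2]^m$. Compute $z^0$ as in Lemma 4.5, and orient the basis of $V$ so that $t(z^0)$ has a negative $\mu$-component. Set $\alpha:=1/100$ and $k:=0$.

(S.1) If $\mu^k\le\varepsilon$: STOP.

(S.2) Compute $d^k:=\alpha h(z^k)t(z^k)-J(z^k)^+r(z^k)$.

(S.3) Set $z^{k+1}:=z^k+d^k$, $k\leftarrow k+1$, and go to (S.1).

Each iteration is a Newton step for $G(z)=0$ combined with a tangential move. It costs $O(m^3)$ arithmetic operations and square roots. The sequence $\{\mu^k\}$ need not be monotone.

**Theorem 4.2.** *Let $\mathcal S\ne\emptyset$, let $s$ be uniformly distributed on $\mathcal S$, and let $\varepsilon\in(0,1)$. Then:*

(a) *Algorithm 4.1 is well defined and stops almost surely. Its expected number of iterations is*

$$O\big(\rho\,m^3(L+\ln(1/\varepsilon))^2\big),$$

*with an absolute implied constant.*

(b) *The final point $x$ is strictly feasible, and no player can gain more than $3m\varepsilon$ by a feasible deviation.*

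(c) *For a suitable $\varepsilon=2^{-O(L)}$, one further linear program yields an exact equilibrium.*

*In particular, if $N$ is fixed, the constraints are in general position, and $m_\nu\ge2n_\nu$ for all $\nu$, then the expected number of iterations is polynomial in $L$ and $\ln(1/\varepsilon)$.*

The proof occupies the rest of this section.

### 4.1. Following the curve

Call $z\in Z(s)$ *centered* if it is regular and $\|r(z)\|\le2\alpha^2h(z)^2$. For such a point we write $h,t,J,r$ for the values at $z$, and define the cylinder

$$C(z):=\{z+\tau t+v:\ |\tau|\le h/10,\ v\in V,\ \langle v,t\rangle_z=0,\ \|v\|_z\le h/10\}.$$

**Lemma 4.3.** *Let $z$ be centered, and let $z'$ be the next iterate.*

(a) *The cylinder $C(z)$ lies in $Z(s)$ and consists of regular points. On it, $h(\cdot)\le2h$, and each coordinate is within 15 percent of its value at $z$.*

(b) *The set $\Gamma(s,\omega)\cap C(z)$ is a smooth arc $\{z+\tau t+v(\tau):|\tau|\le h/10\}$, on which $t(\cdot)$ points toward increasing $\tau$. The point $\pi(z):=z+v(0)$ satisfies $\|\pi(z)-z\|_z\le3\alpha^2h$.*

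(c) *The point $z'$ is centered, and $\pi(z')$ lies on this arc with $\tau>0$. Between $\pi(z)$ and $\pi(z')$ we have $\int d\ell/h(\cdot)\ge\alpha/5$.*

*Proof.* Since $G$ is quadratic,

$$G(z+d)/\mu=r+Jd+\mathcal B(d,d), \tag{4.2}$$

where $\mathcal B(d,d'):=\frac12(\mathbf 1+r)\circ(\xi\circ\eta'+\xi'\circ\eta)$. By the Cauchy–Schwarz inequality, $\|\mathcal B(d,d')\|\le\|d\|_z\|d'\|_z$.

Let $\|d\|_z\le\zeta h$ with $\zeta<1/2$. The coordinates of $z+d$ are those of $z$ multiplied by factors in $[1-\zeta,1+\zeta]$. We have $G'(z+d)/\mu=J+2\mathcal B(d,\cdot)$, and all singular values of $J$ are at least $h$. The perturbation therefore changes each of them by a factor in $[1-2\zeta,1+2\zeta]$. Accounting also for the changes of the norm and of $\mu$, we see that $z+d$ is regular and

$$\frac{(1-2\zeta)(1-\zeta)}{1+\zeta}\le\frac{h(z+d)}h\le\frac{(1+2\zeta)(1+\zeta)}{1-\zeta}. \tag{4.3}$$

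Taking $\zeta=0.15$ proves (a).

For $d=\tau t+v$, the equation $G(z+d)=0$ is equivalent to

$$v=-J^+(r+\mathcal B(d,d)).$$

On the cylinder, the right-hand side has norm at most $2\alpha^2h+h/50<h/10$, and it is a contraction in $v$ with constant $0.3$. This gives a unique solution $v(\tau)$.

Throughout the cylinder, $J+2\mathcal B(d,\cdot)$ is invertible on $t^\perp$. Hence $v(\cdot)$ is smooth, and $\langle t(\cdot),t\rangle_z$ never vanishes, so it is positive by continuity. Finally, $\|v(0)\|_z\le2\alpha^2h+\|v(0)\|_z/10$. This proves (b).

The step $d=z'-z$ satisfies $r+Jd=0$ and $\|d\|_z^2\le(\alpha^2+4\alpha^4)h^2$. By (4.3) with $\zeta=0.011$, we have $0.95h\le h(z')\le1.05h$. By (4.2),

$$\|r(z')\|\le1.02\,\alpha^2h^2\le2\alpha^2h(z')^2,$$

so $z'$ is centered.

Part (b), applied to $z'$, gives $\|\pi(z')-z'\|_z\le4\alpha^2h$. Thus $\pi(z')$ lies in $C(z)$ and has $\tau\ge\alpha h/2$. By (a), the arc from $\pi(z)$ to $\pi(z')$ has length at least $\alpha h/2.3$, and $h(\cdot)\le2h$ on it. This proves (c). □

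### 4.2. Boundedness and the starting point

By Cramer's rule, we can fix a number $R=2^{O(L)}$, $R\ge m$, with the following properties for all $s\in\mathcal S$:

- $\|\hat Q\|$, $\|q\|$, and $\|E^+\|$ are at most $R$;
- $\|y\|\le R$ and $\|b-E^Ty\|\le R$ on $Y(s)$;
- some $\bar y\in Y(s)$ has a slack $\bar w=b-E^T\bar y$ with $|\bar w_i|\ge1/R$ for all $i$.

For the last property, average $m$ vertices, the $i$th of which has a nonzero $i$th slack. We put $\mu_0:=10^6R^5$. From (4.1), every $d\in V$ satisfies

$$|d_\lambda^Td_w|=|d_y^T\hat Qd_y|\le R^3\|d_w\|^2. \tag{4.4}$$

**Lemma 4.4.** *Let $s\in\mathcal S$ and $\omega\in[1,2]^m$.*

(a) *Let $z\in Z(s)$ satisfy $\mu\ge\mu_0/2$ and $\lambda\circ w/\mu\in[1/2,4]^m$. Then $z$ is regular, $h(z)\ge1/(6\sqrt m)$, and $t(z)$ has a nonzero $\mu$-component.*

(b) *The curve $\Gamma(s,\omega)$ has at most one point at each level $\mu\ge\mu_0/2$.*

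(c) *There is a number $\Lambda=O(L+\ln(1/\varepsilon))$, independent of $s$ and $\omega$, such that every $z\in\Gamma(s,\omega)$ with $\varepsilon/2\le\mu\le2\mu_0$ satisfies $|\ln|z_l||\le\Lambda$ for all $l$.*

*Proof.* Put $p:=\lambda\circ w/\mu$, and let $d\in V$ have $d_\mu=0$. By (4.4),

$$\Big|\sum_ip_i\xi_i\eta_i\Big|\le R^5\|\eta\|^2/\mu\le\|d\|_z^2/8.$$

Hence $\sum_ip_i(\xi_i+\eta_i)^2\ge\|d\|_z^2/4$. Since $J(z)d=(p/\omega)\circ(\xi+\eta)$, we obtain $\|J(z)d\|\ge\|d\|_z/6$. These directions form a space of dimension $m$, and (a) follows.

Two points of the curve at the same level satisfy

$$(\lambda-\lambda')^T(w-w')=-\mu\sum_i\omega_i\frac{(w_i-w_i')^2}{w_iw_i'}\le-\frac{\mu}{R^2}\|w-w'\|^2.$$

For $\mu>R^5$, this is compatible with (4.4) only if $w=w'$, and then $\lambda=\lambda'$. This proves (b).

On the curve, (4.1) gives

$$\frac1R\sum_i|\lambda_i|\le\lambda^T\bar w=\mu\sum_i\omega_i-(\hat Qy+q)^T(y-\bar y)\le2m\mu+4R^3.$$

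So $\lambda$ and $w$ are bounded above in modulus by $R^{O(1)}$. The lower bounds in (c) follow from $\lambda_iw_i\ge\mu\ge\varepsilon/2$. □

**Lemma 4.5.** *Let $\varphi(y):=-\sum_i\omega_i\ln|(b-E^Ty)_i|$, and let $y$ be an interior point of $Y(s)$ with $\|\nabla\varphi(y)\|\le10^{-6}R^{-3}$. Put*

$$w:=b-E^Ty,\qquad\lambda:=\mu_0\,\omega/w-E^+\big(\hat Qy+q+\mu_0\nabla\varphi(y)\big).$$

*Then $z^0:=(\lambda,w,\mu_0)$ is centered.*

*Proof.* Since $\nabla\varphi(y)=E(\omega/w)$, system (4.1) holds. Moreover,

$$\|r(z^0)\|\le R^2\big(2R^2/\mu_0+\|\nabla\varphi(y)\|\big)\le3\cdot10^{-6}/m.$$

Thus $z^0\in Z(s)$, and Lemma 4.4(a) applies. It gives $2\alpha^2h(z^0)^2\ge5\cdot10^{-6}/m$. □

Finding such a $y$ is a convex problem that does not involve the costs. A linear program provides a point whose slacks are at least $1/R$ in modulus. From there, $O(mL)$ damped Newton steps on the self-concordant function $\varphi$ suffice [22].

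### 4.3. The mean condition length

We first count the solutions of a polynomial system for all orientations at once.

**Lemma 4.6.** *Fix an index $j$, weights $\omega_i$ for $i\neq j$, and values for two of the coordinates of $z$. At most $\beta$ points $z\in\mathcal L\times\mathbb R$ are nonsingular solutions of the square system consisting of these two conditions and*

$$\lambda_iw_i=\omega_i\mu,\qquad i\ne j.$$

*Proof.* We use Bernstein's theorem [7]: the number of isolated complex zeros with nonzero coordinates of a square polynomial system is at most the mixed volume of any lattice polytopes containing the supports. Here the standard simplex has mixed volume one with itself. The mixed volume is monotone and multilinear, and it vanishes if $k+1$ of its arguments lie in a subspace of dimension $k$.

By (4.1), the points in question correspond to nonsingular zeros of a system in the $n+m+1$ variables $(y,\lambda,\mu)$. After a translation of the variables, we may assume that none of these zeros has a zero coordinate.

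Let $\Delta$ be the standard simplex in all variables, and $\Delta_\nu\subseteq\Delta$ the standard simplex in the variables $y^\nu$. The system has $n+2$ affine equations, with supports in $\Delta$. For $i\in I_\nu$, the slack $w_i$ depends only on $y^\nu$, so the $i$th quadratic equation has support in $\Delta+\Delta_\nu$.

Expanding the mixed volume gives one term for each set $I$ of quadratic equations in which the summand $\Delta_\nu$ is selected. Each term is at most one, and it is zero if $|I\cap I_\nu|>n_\nu$ for some $\nu$. At most $\beta$ terms remain. □

Let $\Gamma^\circ(s,\omega)$ be the set of regular points of $\Gamma(s,\omega)$ with $\varepsilon/2\le\mu\le2\mu_0$. The next estimate is the central one.

**Proposition 4.7.** *For $\omega$ drawn as in* (S.0),

$$\sum_{s\in\mathcal S}\mathbb E_\omega\int_{\Gamma^\circ(s,\omega)}\kappa\,d\ell\ \le\ 70\,m^3\beta\Lambda^2.$$

*Proof.* The sets $Z(s)$ are disjoint open subsets of the same space $\mathcal L\times\mathbb R$. On their union, define $\Omega(z):=\ln(\lambda\circ w/\mu)\in\mathbb R^m$. The curves $\Gamma(s,\omega)$ make up the level set $\Omega=\ln\omega$, and on this level set

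$$J(z)d=\Omega'(z)d=\xi+\eta-(d_\mu/\mu)\mathbf 1. \tag{4.5}$$

In this proof we therefore write $J:=\Omega'$ and define $\kappa$ accordingly. Let $J^*$ be the adjoint of $J$, and let $U$ be the union of all $\Gamma^\circ(s,\omega)$ with $s\in\mathcal S$ and $\omega\in[1,2]^m$.

By the coarea formula [17], the left-hand side of the claim equals

$$(\ln2)^{-m}\int_U\kappa\,\det(JJ^*)^{1/2}\,d\mathrm{vol}. \tag{4.6}$$

Let $J_j$ be $J$ with its $j$th row deleted. Since $\kappa^2=\operatorname{tr}(JJ^*)^{-1}$, Cramer's rule gives

$$\kappa^2\det(JJ^*)=\sum_j\det(J_jJ_j^*). \tag{4.7}$$

The singular factor has now canceled.

For $1\le j\le m$ and $1\le l<l'\le2m+1$, consider the map into $\mathbb R^{m+1}$ given by

$$\Psi_{jll'}(z):=\big((\Omega_i(z))_{i\ne j},\ \ln|z_l|,\ \ln|z_{l'}|\big).$$

Choose an orthonormal basis of $(V,\|\cdot\|_z)$ whose last two vectors $v,v'$ span $\ker J_j$. In this basis the derivative of $\Psi_{jll'}$ is block triangular, so

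$$|\det\Psi_{jll'}'|=\det(J_jJ_j^*)^{1/2}\ \frac{|v_lv'_{l'}-v_{l'}v'_l|}{|z_lz_{l'}|}.$$

The vectors $v/z$ and $v'/z$ are orthonormal in $\mathbb R^{2m+1}$. By Lagrange's identity, the squares of the last factor sum to one over $l<l'$. Together with (4.7), this yields

$$\kappa\det(JJ^*)^{1/2}=\Big(\sum_{j,\,l<l'}(\det\Psi'_{jll'})^2\Big)^{1/2}\le\sum_{j,\,l<l'}|\det\Psi'_{jll'}|. \tag{4.8}$$

By the area formula [17], $\int_U|\det\Psi'_{jll'}|\,d\mathrm{vol}$ is the integral over $\mathbb R^{m+1}$ of the number of nonsingular preimages in $U$. A value of $\Psi_{jll'}$ fixes $\omega_i$ for $i\ne j$, and it fixes $z_l$ and $z_{l'}$ up to sign. By Lemma 4.6, it has at most $4\beta$ such preimages. By Lemma 4.4(c), the image of $U$ lies in $[0,\ln2]^{m-1}\times[-\Lambda,\Lambda]^2$.

Each of the $m^2(2m+1)$ terms on the right of (4.8) thus has integral at most $16\beta\Lambda^2(\ln2)^{m-1}$. Substituting into (4.6) proves the claim. □

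### 4.4. Proof of Theorem 4.2

Fix $s$ and $\omega$. By Lemmas 4.3 and 4.5, all iterates are defined and centered. The arcs from $\pi(z^k)$ to $\pi(z^{k+1})$ join to form an integral curve of the field $t(\cdot)$ in $\Gamma(s,\omega)$, starting at $\pi(z^0)$.

By Lemma 4.3(a), Lemma 4.4(a) applies throughout $C(z^0)$. The $\mu$-component of $t(\cdot)$ is therefore negative on this connected set, and in particular at $\pi(z^0)$. Let $\mu^*\in[\mu_0/2,2\mu_0]$ be the level of $\pi(z^0)$.

The integral curve never returns to the level $\mu^*$. Indeed, by Lemma 4.4(b), a first return would occur at $\pi(z^0)$ itself. It would come from below, whereas $\mu$ strictly decreases there. So the curve stays below $\mu^*$ and is not periodic, and hence it visits no point twice. As long as $\mu^k>\varepsilon$, the $k$th arc also stays above $\varepsilon/2$. The arcs are thus nonoverlapping parts of $\Gamma^\circ(s,\omega)$.

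Since $m\ge2$, there is a unit vector $u\perp\mathbf 1$. By (4.5), $\|J^*u\|_z\le\sqrt2$ on the curve. Hence $\kappa\ge1/\sqrt2$ and $1/h\le\sqrt2\,\kappa$ there. By Lemma 4.3(c), the number of iterations is at most

$$500\sqrt2\int_{\Gamma^\circ(s,\omega)}\kappa\,d\ell.$$

Averaging over $s\in\mathcal S$ and $\omega$, and applying Proposition 4.7, proves (a).

The final iterate lies in $Z(s)$ and satisfies $\lambda_iw_i\le3\varepsilon$. Consider a feasible deviation of player $\nu$, with slack $\tilde w$. By convexity and (2.1), it changes his cost by at least

$$\sum_{i\in I_\nu}\lambda_i(\tilde w_i-w_i)\ge-3m\varepsilon.$$

This proves (b).

For (c) we use a standard rounding argument. The polyhedron $P:=\{(\lambda,w)\in\mathcal L:s\circ\lambda\ge0,\ s\circ w\ge0\}$ is pointed. The nonzero coordinates of its vertices have modulus at least some $\varepsilon_1=2^{-O(L)}$. Write the final point as a convex combination of at most $m+1$ vertices plus a recession direction. Every coordinate of the final point with modulus below $\varepsilon_1/(m+1)$ vanishes at the vertex with the largest coefficient.

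If $3\varepsilon<\varepsilon_1^2/(m+1)^2$, then each pair $(\lambda_i,w_i)$ contains such a coordinate. Setting all these coordinates to zero therefore defines a nonempty face of $P$ that consists of KKT points. A linear program finds one of them.

The last assertion of the theorem follows from Lemma 2.2. □

*Remark* 4.8. Convexity of the costs was used only to interpret KKT points as equilibria. Taking $N=1$, $E=A^T$, and an arbitrary $Q$, the iteration bound also holds for affine variational inequalities over a random bounded cell of a hyperplane arrangement. In particular, it covers normalized equilibria of games with shared linear constraints. In general position and for $m\ge3n$, we then have $\rho\le3$, whatever the number of players.

## 5. Hardness results

The average in Theorem 4.2 is taken over a class that contains hard games. Give each of two players the constraints $x^\nu\ge0$ and

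$$\sum_{k=1}^{n_\nu}u^kx_k^\nu\le u^{n_\nu+1},\qquad u=1,\dots,m_\nu-n_\nu.$$

They are in general position, because generalized Vandermonde determinants with distinct positive nodes are nonzero. They describe a simplex, since the constraints with $u\ge2$ are redundant. Every bimatrix game is thus an admissible orientation of such a problem, and the worst case is PPAD-hard [9].

Our last result shows that the factor $e^{6\gamma}$ is unlikely to be replaceable by a polynomial in $\gamma$, for any method.

**Theorem 5.1.** *Fix $\eta>0$. Consider the games with $A=E^T$, $n_\nu=1$, $m_\nu\ge3$, constraints in general position, and $\gamma\le m^\eta$. Suppose that an algorithm solves each of them in expected polynomial time for a uniformly random admissible orientation. Then every problem in PPAD can be solved in randomized polynomial time.*

*Proof.* By Rubinstein [24], finding a well-supported approximate equilibrium of a two-action polymatrix game of degree three is PPAD-hard for some constant accuracy. After rescaling, this gives a rational constant $\varepsilon_0\in(0,1)$ for which the following problem is PPAD-hard. We are given $c\in\mathbb Q^K$ and a matrix $C\in\mathbb Q^{K\times K}$ with zero diagonal and absolute row sums at most one. We must find $p\in[0,1]^K$ such that

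$$(Cp+c)_i>\varepsilon_0\ \Rightarrow\ p_i=0,\qquad(Cp+c)_i<-\varepsilon_0\ \Rightarrow\ p_i=1.$$

Put $D:=\lceil16K/\varepsilon_0^2\rceil$, and choose an integer $k\ge\max\{3,(KD)^{1/\eta}\}$ of polynomial size. For each $i$, introduce a group of $(k-1)D$ scalar players. Let $P_i(x)$ be the sum of their variables, divided by $D$. A player $\nu$ of group $i$ has the cost $x_\nu(CP(x)+c)_i$, which is linear in $x_\nu$. His $k$ constraint hyperplanes are the points

$$0=\tau_1<\dots<\tau_{k-1}\le\varepsilon_0/(2k),\qquad\tau_k=1,$$

with the first $k-1$ equally spaced. Then $\gamma\le KD\le m^\eta$.

A random admissible orientation assigns to each player, independently and uniformly, one of the $k-1$ intervals between consecutive points. Call a player *active* if his interval is $[\tau_{k-1},1]$. The number of active players in a group has mean $D$ and variance at most $D$. By Chebyshev's inequality, with probability at least $3/4$ it differs from $D$ by at most $\varepsilon_0D/2$ in every group.

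Suppose that this event occurs, and let $x$ be an equilibrium. Let $p_i$ be the mean of $(x_\nu-\tau_{k-1})/(1-\tau_{k-1})$ over the active players of group $i$. Then

$$|P_i(x)-p_i|\le\varepsilon_0/2+(k-1)\tau_{k-1}\le\varepsilon_0.$$

If $(Cp+c)_i>\varepsilon_0$, it follows that $(CP(x)+c)_i>0$. All active players of group $i$ are then at their lower bounds, so $p_i=0$. The other implication is symmetric.

By Markov's inequality, the assumed algorithm stops within a polynomial time bound with probability at least $3/4$. It therefore yields a valid $p$ in polynomial time with probability at least $1/2$. □

Several questions remain open. We have no polynomial bound for Algorithm 4.1 with nonquadratic costs, or when $m_\nu/n_\nu$ stays below a constant smaller than two. Nor do we know whether the potential reduction method of [15] itself has a similar average behavior.
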